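\documentclass{article}
\usepackage[lmargin=2.8cm,rmargin=2.8cm,bmargin=2cm,tmargin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\eps}{\varepsilon}
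\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\spr}{spr}

\title{The strength of confinement in Feynman--Kac models\\
and particle filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a non-compact space, a Feynman--Kac flow can be held in place by its
potential function $G$ alone, and Del Moral and Gerber have shown that
this confinement survives small local errors. We determine how much it
can withstand. For time-homogeneous nonlinear models with Gaussian
noises, the answer is given by the smallest probability $\theta(R)$ that
one Markov step keeps a point of the set $\{G\geq e^{-R^2/2}\}$ inside
this set. The critical size of the local errors, in total variation, is
$\limsup_{R\to\infty}\theta(R)$. The total relative entropy $V$ needed to
carry the flow to infinity is finite if and only if
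$\int^\infty\theta\sqrt{\log(e/\theta)}\,\dd R<\infty$. The filter with
$N$ particles has a phase transition at the horizon $e^{VN}$: on shorter
exponential horizons its maximal Wasserstein error has a finite
deterministic limit, and on longer ones it diverges. For linear models,
$V$ is finite exactly when the transition matrix has operator norm larger
than one in the metric of the potential. The transition therefore occurs
for some stable dynamics, where the error jumps from order one to order
$\sqrt N$. For unstable dynamics, the lifetime of the filter is
$e^{VN+o(N)}$. Near the threshold, $V$ diverges with an explicit universal
constant.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Feynman--Kac models and objectives}

\subsubsection{General notation}

The set $\PP$ of probability measures on $\R^d$ carries the weak topology,
and $\mu(f)\coloneqq\int f\,\dd\mu$. We write
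$\|\mu-\nu\|_\tv\coloneqq\sup_A|\mu(A)-\nu(A)|$ for the total variation
distance, $\|\mu-\nu\|_{\mathrm K}$ for the uniform distance between
distribution functions, $d_{\mathrm W}$ for the Wasserstein distance of
order one and $\Ent(\mu|\nu)$ for the relative entropy. The standard
Gaussian tail is $\sT(z)\coloneqq\P(\mathcal N(0,1)>z)$, and
$\Lambda\coloneqq-\log\sT$. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\subsubsection{The model}

Fix $L\geq1$, an $L$-Lipschitz function $F\colon\R^d\to\R^d$, an
$L$-bi-Lipschitz bijection $H\colon\R^d\to\R^d$ with $H(0)=0$, and a
positive definite matrix $\Sigma$. The potential function and the Markov
transition studied in this article are
\begin{equation}\label{eq:model}
G(x)\coloneqq e^{-r(x)^2/2}\quad\text{with}\quad r(x)\coloneqq\|H(x)\|,
\qquad M(x,\cdot)\coloneqq\mathcal N_d(F(x),\Sigma).
\end{equation}
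They define the operator $Q(x,\dd x')\coloneqq G(x)M(x,\dd x')$ and the
mappings
\[
\wh\mu(\dd x)\coloneqq\frac{G(x)\,\mu(\dd x)}{\mu(G)},\qquad
\Phi(\mu)\coloneqq\wh\mu M.
\]
The flow $\eta_{t+1}=\Phi(\eta_t)$ gives the predictive distributions of
a state-space model with transition function $F$, observation function
$H$, Gaussian noises and observations $y_t=0$. It has a unique fixed
point $\eta_\infty$, which attracts every initial distribution. Linear
functions $F$ and $H$ give the harmonic oscillators of diffusion Monte
Carlo.

The bootstrap particle filter is the Markov chain $\eta^N_t$ in $\PP$ for
which, given the past, $\eta^N_{t+1}$ is the empirical measure of $N$
independent draws from $\Phi(\eta^N_t)$. Each draw has the form $F(x)+Z$,
where the \emph{parent} $x$ has law $\wh\eta^N_t$ and the \emph{noise}
$Z$ has law $\mathcal N_d(0,\Sigma)$. We write $\P_\mu$ for the law of the
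chain with $\eta^N_0=\mu$. Unless stated otherwise $\mu=\eta_\infty$, so
that the exact flow is constant.

\subsubsection{Objectives of the article}

Nothing in \eqref{eq:model} requires $F$ to be stable.
\citet{DG} show that the potential function nevertheless confines the
flow, and does so robustly. If $\mu_0=\eta_\infty$ and
$\|\mu_t-\Phi(\mu_{t-1})\|_\tv\leq\Delta$ for $1\leq t\leq n$, then, by
their Theorem~4.13 and Proposition~5.2,
\begin{equation}\label{eq:DG}
\|\mu_n-\eta_\infty\|_\tv\leq C\,\Delta\log(1+\Delta^{-1}),
\end{equation}
with $C$ independent of $n$. For smooth $F$ and $H$, their Theorem~7.3
shows that the particle filter is accurate at all times $t\leq T$ when
$N^{-1}\log T$ is small.

Both results become void once $\Delta$ or $N^{-1}\log T$ exceeds an
unspecified constant. We ask what happens beyond this point. Larger
errors may only deform the flow, or they may pull it out of the potential
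well altogether. In short, \emph{how strong is the confinement provided
by the potential?}

We measure this strength in two ways. A sequence $(\mu_t)_{t\geq0}$, with
$\mu_0$ arbitrary, is a \emph{$\Delta$-orbit} if
$\|\mu_t-\Phi(\mu_{t-1})\|_\tv\leq\Delta$ for all $t\geq1$. It is
\emph{confined} if $\inf_t\mu_t(G)>0$, in which case the measures
$\wh\mu_t$ have uniformly Gaussian tails. The \emph{breakdown point} of
the model is
\[
\Delta_\star\coloneqq\sup\{\Delta\in[0,1]:\
\text{every $\Delta$-orbit is confined}\}.
\]
Next, the \emph{cost} of a path $(\mu_0,\dots,\mu_n)$ is
$\sum_{t=1}^n\Ent(\mu_t|\Phi(\mu_{t-1}))$. The \emph{quasi-potential}
$W(\mu)$ is the infimum of the costs of the paths from $\eta_\infty$ to
$\mu$, and the \emph{barrier} of the model is
\[
V\coloneqq\lim_{g\downarrow0}\ \inf\{W(\mu):\ \mu(G)\leq g\}
\in[0,\infty].
\]

\subsection{Main results}

Let $\sC_R\coloneqq\{r\leq R\}=\{G\geq e^{-R^2/2}\}$. Our answers are
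expressed through the \emph{retention probability}
\[
\theta(R)\coloneqq\min_{x\in\sC_R}M(x,\sC_R),
\]
which involves a single step of the Markov transition. The first result
summarizes Theorems~\ref{thm:breakdown} and~\ref{thm:test}.

\begin{theoremintro}\label{thmA}
The breakdown point is $\Delta_\star=\limsup_{R\to\infty}\theta(R)$. The
barrier is positive, and
\[
V<\infty\iff
\int_1^\infty\theta(R)\sqrt{\log\big(e/\theta(R)\big)}\,\dd R<\infty.
\]
\end{theoremintro}

The perturbations that achieve the escape do two things at each step.
They remove the mass that has fallen back inside the current level set.
They also plant a very small mass, which we call a seed, at the point of
this set that is most likely to leave it. The seed has a larger potential
value than all the remaining mass, so that the updating step gives it
almost all the weight. Selection itself thus moves the population to the
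least favourable point of each level set.

\subsubsection{Particle filters}

For $\alpha>0$, the maximal errors over the horizon $e^{\alpha N}$ are
\[
\mathcal E^N_{\mathrm K}(\alpha)\coloneqq\max_{t\leq e^{\alpha N}}
\|\wh\eta^N_t-\wh\eta_\infty\|_{\mathrm K},\qquad
\mathcal E^N_{\mathrm W}(\alpha)\coloneqq\max_{t\leq e^{\alpha N}}
d_{\mathrm W}(\wh\eta^N_t,\wh\eta_\infty).
\]
The next result is a short form of Theorem~\ref{thm:PF}, which also
identifies the limits.

\begin{theoremintro}\label{thmB}
The following limits hold in probability as $N\to\infty$. If $\alpha<V$,
then $\mathcal E^N_{\mathrm K}(\alpha)$ converges to a constant in
$(0,1)$ and $\mathcal E^N_{\mathrm W}(\alpha)$ to a constant in
$(0,\infty)$. If $\alpha>V$, then $\mathcal E^N_{\mathrm K}(\alpha)\to1$
and $\mathcal E^N_{\mathrm W}(\alpha)\to\infty$.
\end{theoremintro}

Hence, when $V<\infty$, the critical number of particles for staying in
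the well during $T$ steps is $V^{-1}\log T$. In this case the maximal
Wasserstein error cannot be bounded by any finite function of
$N^{-1}\log T$.

\subsubsection{Linear Gaussian models}

Let $F(x)=Bx$ and $G(x)=e^{-x^\top Sx/2}$, with $S$ positive definite.
We write $\|B\|_S\coloneqq\|S^{1/2}BS^{-1/2}\|$ for the operator norm of
$B$ in the metric of the potential, and $\spr(B)$ for its spectral
radius. The next result summarizes Section~\ref{sec:linear}.

\begin{theoremintro}\label{thmC}
The barrier is finite if and only if $\|B\|_S>1$, and the assertions of
Table~\ref{tab} hold. If $B=(1+\epsilon)B_0$, where the largest singular
value of $S^{1/2}B_0S^{-1/2}$ is simple and equal to one, then
\begin{equation}\label{eq:Cstar}
\lim_{\epsilon\downarrow0}\epsilon\,V=C_\star\coloneqq
\int_0^\infty\lambda(u)\,\dd u,\qquad\text{where}\quad
\lambda(u)\coloneqq\min_{j>0}\frac{\Lambda(j-u)}{j}.
\end{equation}
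\end{theoremintro}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccl@{}}
\toprule
Transition matrix & $\Delta_\star$ & $V$ & Particle filter\\
\midrule
$\|B\|_S<1$ & $1$ & $\infty$
 & $\mathcal E^N_{\mathrm W}(\alpha)$ is of order one for all $\alpha$\\
$\|B\|_S=1$ & $1/2$ & $\infty$
 & $\mathcal E^N_{\mathrm W}(\alpha)$ is of order one for all $\alpha$\\
$\|B\|_S>1$ and $\spr(B)<1$ & $0$ & finite
 & $\mathcal E^N_{\mathrm W}(\alpha)$ is of order $\sqrt N$ for $\alpha>V$\\
$\spr(B)>1$ & $0$ & finite
 & leaves the well for good at time $e^{VN+o(N)}$\\
\bottomrule
\end{tabular}
\caption{Strength of the confinement in linear Gaussian models.}
\label{tab}
\end{table}

The constant $C_\star$ depends neither on $d$, nor on $S$, nor on
$\Sigma$; numerical quadrature gives $C_\star\approx1.62$. The third row
of the table shows that stability of the dynamics does not prevent the
phase transition. For instance, let $S=\Sigma=I_2$ and
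$B(x_1,x_2)=(2x_2,0)$. Then $B^2=0$, so that the signal forgets its past
in two steps. Yet, beyond the horizon $e^{VN}$, the filter makes
excursions of order $\sqrt N$. This is the order reached on the same
horizon by a single trajectory without any selection.

\subsection{Related work and novelty}

The starting point of this article is the perturbation theory of
\citet{DG}, whose conditions are also stated on the super-level sets of
the potential. \citet{Gerber} proves, for a one-dimensional harmonic
oscillator, that a fixed accuracy over $T$ steps requires $N$ to be of
order $\log T$. \citet{CDM} prove that, in dimension one with $|B|>1$,
the particle system diverges for every fixed $N$. The same authors, and
then \citet{DGJ} with the rate $N^{-1/2}$, obtain time-uniform moment
bounds under Lyapunov conditions. Their Lyapunov functions are ordered
oppositely to $G$ outside a compact set, which for harmonic oscillators
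leads to contraction in the norm $\|\cdot\|_S$. Theorem~\ref{thmC} shows
that this norm is the right one for confinement along whole trajectories.

Large deviation principles for particle filters on a fixed horizon go
back to \citet{DMG}. The use of a quasi-potential to study exit times is
due to \citet{FW}; it has been applied to Wright--Fisher chains with
finitely many types by \citet{MS}, and to the loss of the fittest type in
a mutation--selection model by \citet{Cerf}. The limit for $\alpha<V$ in
Theorem~\ref{thmB} is a law of the type of \citet{ER}, and its proof
adapts these classical methods. The term breakdown point is borrowed from
robust statistics \citep{Hampel}.

Our results differ from these works in three respects.
\begin{enumerate}[label=(\roman*)]
\item \emph{Exact thresholds.} We know of no earlier formula for the size
of the local errors that a Feynman--Kac flow tolerates, and of no earlier
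criterion for the finiteness of $V$.
\item \emph{A barrier at infinity.} The fixed point is globally
attracting, so that there is no saddle point to cross. The barrier is the
sum of the costs of crossing infinitely many level sets.
\item \emph{The scale $\sqrt N$.} A seed must contain at least one
particle. This constraint does not appear in the quasi-potential, and it
sets the size of the excursions for stable models.
\end{enumerate}

\subsection{Organization of the article}

Section~\ref{sec:prelim} collects preliminary estimates.
Section~\ref{sec:pert} is deterministic and proves Theorem~\ref{thmA}.
Section~\ref{sec:PF} treats particle filters, and
Section~\ref{sec:linear} linear models. Section~\ref{sec:concl} lists
some open questions. The more routine proofs are in
Appendix~\ref{app}.

\section{Notation and preliminary estimates\label{sec:prelim}}

\subsection{Stability of the flow}

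Let $\PP_g\coloneqq\{\mu\in\PP:\mu(G)\geq g\}$, and define the
\emph{radius} of $\mu$ by $\rho(\mu)\coloneqq\sqrt{-2\log\mu(G)}$. From
the definition of $G$, for any $s\geq0$,
\begin{equation}\label{eq:radius}
\mu(\sC_s)\leq e^{(s^2-\rho(\mu)^2)/2},\qquad
\wh\mu(\R^d\setminus\sC_s)\leq e^{(\rho(\mu)^2-s^2)/2}.
\end{equation}
Let $m(x',x)$ be the density of $M(x',\cdot)$. The density of $\Phi(\mu)$
is $p_\mu(x)=\mu(G\,m(\cdot,x))/\mu(G)$. It is continuous in $\mu$ for
each $x$, so that, by Scheff\'e's lemma, $\Phi$ is continuous from the
weak topology to the total variation norm. Moreover,
\begin{equation}\label{eq:dens}
C_g^{-1}e^{-C_g\|x\|^2}\leq p_\mu(x)\leq C_g\,e^{-\|x\|^2/C_g},
\qquad\mu\in\PP_g.
\end{equation}
The upper bound follows from $p_\mu(x)\leq g^{-1}\sup_{x'}G(x')m(x',x)$.
The lower bound holds because, by \eqref{eq:radius}, $\wh\mu$ gives mass
at least $1/2$ to a compact set that only depends on $g$.

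Let $D\coloneqq[-1,1]^d$ and $q\coloneqq\min_{x\in D}Q(x,D)>0$. Besides
\eqref{eq:DG}, we use one result of \citet[Lemma~4.8, Proposition~5.2 and
Remark~5.6]{DG}, namely
\[
\|\Phi^n(\mu)-\Phi^n(\mu')\|_\tv\leq\frac{Ce^{-cn}}{\mu(D)\,\mu'(D)}.
\]
It gives the existence of $\eta_\infty$. Together with \eqref{eq:dens}
and the definition of $q$, it also shows that, for any $g>0$ and $k\geq0$,
\begin{equation}\label{eq:forget}
\lim_{n\to\infty}\sup_{\mu\in\PP_g}\|\Phi^n(\mu)-\eta_\infty\|_\tv=0,
\qquad\inf_{\mu\in\PP_g}\mu Q^k(1)>0.
\end{equation}
Since $\eta_\infty(G)\,\eta_\infty(D)=\eta_\infty Q(D)\geq
q\,\eta_\infty(D)$, we have $\eta_\infty(G)\geq q$.

Finally, let $h(p)\coloneqq-p\log p-(1-p)\log(1-p)$. Splitting the
integral that defines the entropy over a set $A$ and its complement gives
\begin{equation}\label{eq:ent}
\Ent(\mu|\nu)+h(\mu(A))\geq\mu(A)\Ent\big(\mu(\cdot|A)\,\big|\,\nu\big)
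\geq-\mu(A)\log\nu(A).
\end{equation}

\subsection{Retention probabilities}

Let $\theta(R_1,R_2)\coloneqq\min_{x\in\sC_{R_1}}M(x,\sC_{R_2})$. This
function is non-increasing in $R_1$ and non-decreasing in $R_2$, and
$\theta(R)=\theta(R,R)$. Let $\psi(p)\coloneqq p\sqrt{\log(e/p)}$. This
function increases on $[0,1]$, and $\psi(ap)\geq a\psi(p)$ for
$a\in[0,1]$.

\begin{lemma}\label{lem:gauss}
For any $x\in\R^d$, $R\geq1$ and $\delta\geq0$, we have:
\begin{enumerate}[label=(\roman*)]
\item\label{g1} $M(x,\sC_{R+\delta})\leq M(x,\sC_R)+C\delta$;
\item\label{g2} $M(x,\sC_{R+a/u})\leq C_a\,M(x,\sC_R)+e^{-u^2}$ for any
$a>0$ and $u\geq1$;
\item\label{g3} $\int_0^R\psi\big(M(x,\sC_s)\big)\,\dd s\leq
-C\log\big(1-M(x,\sC_R)\big)$;
\item\label{g4} $\theta(R,R')\leq\theta(R+\delta,R'+L^3\delta)$ for any
$R'\geq0$.
\end{enumerate}
The constants do not depend on $x$, $R$, $\delta$ or $u$.
\end{lemma}
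\begin{proof}
See Appendix~\ref{p-gauss}.
\end{proof}

By \ref{g1} and \ref{g4}, $\theta(\cdot,\cdot)$ is continuous on
$[1,\infty)^2$. For $R\geq9$ we set
\[
R^\pm\coloneqq R\pm R^{-1/2},\qquad
\eps_R\coloneqq e^{-\sqrt R/4}<\tfrac12,\qquad
\theta^-(R)\coloneqq\theta(R^+,R^-).
\]
Applying \ref{g4}, and then either \ref{g1} or \ref{g2} with $u=\sqrt R$,
we obtain
\begin{equation}\label{eq:thetaminus}
\theta(R)\leq\theta^-(R)+CR^{-1/2},\qquad
\theta(R)\leq C\,\theta^-(R)+e^{-R}.
\end{equation}

\section{Perturbation analysis\label{sec:pert}}

We first bound from below the local error needed to increase the radius.
We then construct perturbations that match this bound.

\subsection{Crossing a level set}

\begin{lemma}\label{lem:cross}
Let $9\leq R_1\leq R_2$ and $p\coloneqq\theta(R_1^+,R_2^-)$. If
$\rho(\mu)\leq R_1$ and $\rho(\mu')\geq R_2$, then
$\mu'(\sC_{R_2^-})\leq\eps_{R_1}$, and
\[
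\|\mu'-\Phi(\mu)\|_\tv\geq p-2\eps_{R_1},\qquad
\Ent(\mu'|\Phi(\mu))\geq
-(1-\eps_{R_1})\log(1-p+\eps_{R_1})-h(\eps_{R_1}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:radius}, $\mu'(\sC_{R_2^-})\leq e^{-\sqrt{R_2}/2}$ and
$\wh\mu(\R^d\setminus\sC_{R_1^+})\leq e^{-\sqrt{R_1}}$, and both bounds
are at most $\eps_{R_1}$. The second one implies
$\Phi(\mu)(\sC_{R_2^-})\geq p-\eps_{R_1}$. This gives the total variation
estimate. The entropy estimate follows from \eqref{eq:ent} with
$A=\R^d\setminus\sC_{R_2^-}$.
\end{proof}

\subsection{Seeded measures}

Let $(x_R)_{R\geq9}$ be a family of points with $x_R\in\sC_R$, to be
chosen in each application. Let $K_R$ be the open ball with centre $x_R$
and radius $R^{-1/2}/(4L)$. A measure $\mu$ is \emph{seeded at level $R$}
if $\wh\mu(K_R)>1-\eps_R$. These measures form an open subset of $\PP$.

On $K_R$ we have $r\leq R+R^{-1/2}/4$. Hence $G(x')\leq\eps_R^3\,G(x)$ for
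$x\in K_R$ and $x'\notin\sC_{R^+}$, and therefore
\begin{equation}\label{eq:seed}
\mu(K_R)\geq\eps_R\ \text{ and }\ \mu(\sC_{R^+}\setminus K_R)=0
\implies\mu\text{ is seeded at level }R.
\end{equation}
Since $m\geq e^{-CR^2}$ on $\sC_{4R}\times K_R$, we also have
\begin{equation}\label{eq:seedcost}
\wh\mu(\sC_{4R})\geq\tfrac12\implies\Phi(\mu)(K_R)\geq e^{-CR^2}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $9\leq R_1\leq R_2$, let $\mu$ be seeded at level $R_1$, and let
$p\coloneqq M(x_{R_1},\sC_{R_2+2LR_1^{-1/2}})$.
\begin{enumerate}[label=(\roman*)]
\item\label{s1} There is a measure $\mu'$, seeded at level $R_2$, such
that $\mu'(G)\leq2\eps_{R_2}$ and
\[
\|\mu'-\Phi(\mu)\|_\tv\leq p+2\eps_{R_1},\qquad
\Ent(\mu'|\Phi(\mu))\leq-\log(1-p)+CR_1^{-3}.
\]
\item\label{s2} For any $N\geq1$,
\[
\P_\mu(\eta^N_1\text{ is seeded at level }R_2)\geq
(1-p)^N\exp\big(-CNR_1^{-3}-CR_2^2\big).
\]
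\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu\coloneqq\Phi(\mu)$ and $A\coloneqq\R^d\setminus\sC_{R_2^+}$. For
each $z$, the function $x\mapsto r(F(x)+z)$ is $L^2$-Lipschitz. Thus
$M(x,A)\geq1-p$ on $K_{R_1}$, and $\nu(A)\geq(1-\eps_{R_1})(1-p)$. By
\eqref{eq:seedcost}, $\nu(K_{R_2})\geq e^{-CR_2^2}$. The measure
\[
\mu'\coloneqq(1-\eps_{R_2})\,\nu(\cdot|A)+\eps_{R_2}\,\nu(\cdot|K_{R_2})
\]
is seeded at level $R_2$ by \eqref{eq:seed}. It satisfies
$\mu'(G)\leq e^{-R_2^2/2}+\eps_{R_2}$ and
$\|\mu'-\nu\|_\tv\leq1-\nu(A)+\eps_{R_2}$. By convexity,
$\Ent(\mu'|\nu)\leq-\log\nu(A)+C\eps_{R_2}R_2^2$. This proves \ref{s1}.

For \ref{s2}, let $n\coloneqq\lceil N\eps_{R_2}\rceil$. With probability
at least $\nu(K_{R_2})^n\,\nu(A)^N$, the first $n$ particles fall in
$K_{R_2}$ and the others in $A$. On this event \eqref{eq:seed} applies.
\end{proof}

The term $CR_2^2$ in \ref{s2} comes from rounding $N\eps_{R_2}$ up to an
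integer. It is negligible compared with $N$ until $R_2$ reaches the order
$\sqrt N$. The next lemma shows that seeding adds nothing to the cost of
going far.

\begin{lemma}\label{lem:entry}
For any choice of the points $x_R$,
\[
\limsup_{R\to\infty}\ \inf\{W(\mu):\ \mu\text{ is seeded at level }R\}
\leq V.
\]
\end{lemma}
\begin{proof}
Assume that $V<\infty$ and that $R$ is large. There is a path
$\mu_0=\eta_\infty,\dots,\mu_n$ with cost at most $V+1/R$ and
$\rho(\mu_n)\geq3R$. Stopping it at the first such time, we may assume
that $\rho(\mu_{n-1})<3R$. Let $\nu\coloneqq\Phi(\mu_{n-1})$ and
$A\coloneqq\R^d\setminus\sC_{R^+}$. By \eqref{eq:radius} and
\eqref{eq:seedcost}, $\mu_n(A)\geq1-e^{-R^2}$ and
$\nu(K_R)\geq e^{-CR^2}$. Replace $\mu_n$ by
$(1-\eps_R)\mu_n(\cdot|A)+\eps_R\,\nu(\cdot|K_R)$, which is seeded at
level $R$. By convexity and \eqref{eq:ent}, the last step now costs at
most
\[
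\frac{\Ent(\mu_n|\nu)+h(\mu_n(A))}{\mu_n(A)}+C\eps_RR^2
=\Ent(\mu_n|\nu)+o(1).\qedhere
\]
\end{proof}

\subsection{The breakdown point}

\begin{theorem}\label{thm:breakdown}
Let $\bar\theta\coloneqq\limsup_{R\to\infty}\theta(R)$. If
$\Delta<\bar\theta$, then every $\Delta$-orbit is confined. If
$\Delta>\bar\theta$, then there is a $\Delta$-orbit with $\mu_t(G)\to0$.
In particular, $\Delta_\star=\bar\theta$.
\end{theorem}
\begin{proof}
Let $\Delta<\bar\theta$ and let $\mu_t$ be a $\Delta$-orbit. By
\eqref{eq:thetaminus}, there is an $R>\max\{9,\rho(\mu_0)\}$ with
$\theta^-(R)-2\eps_R>\Delta$. Lemma~\ref{lem:cross} with $R_1=R_2=R$
shows that $\rho(\mu_t)<R$ implies $\rho(\mu_{t+1})<R$. Hence the orbit
is confined.

Let $\Delta>\bar\theta$, and let $x_R$ minimize $M(\cdot,\sC_R)$ on
$\sC_R$. Set $R_t\coloneqq R_0+t\delta$, start from the Dirac mass at
$x_{R_0}$, and apply Lemma~\ref{lem:step}\ref{s1} from each level $R_t$
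to the next. By Lemma~\ref{lem:gauss}\ref{g1}, the local errors are at
most $\theta(R_t)+C\delta+CR_t^{-1/2}+2\eps_{R_t}$. They are less than
$\Delta$ if $\delta$ is small and $R_0$ is large, while
$\mu_t(G)\leq2\eps_{R_t}\to0$.

Finally, $0$-orbits are confined by \eqref{eq:forget}, so that the
formula for $\Delta_\star$ also holds when $\bar\theta=0$.
\end{proof}

The case $\Delta_\star=0$ does not contradict \citet{DG}, whose constants
depend on the initial distribution. It shows that this dependence cannot
be removed, even in the limit $t\to\infty$.

\subsection{An integral test for the barrier}

\begin{theorem}\label{thm:test}
We have $V>0$. Moreover, $V<\infty$ if and only if
$\int_1^\infty\psi(\theta(R))\,\dd R<\infty$.
\end{theorem}
\begin{proof}
By Pinsker's inequality, the local errors of a path with cost at most $v$
are bounded by $\sqrt{v/2}$. For small $v$, \eqref{eq:DG} then shows that
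such a path from $\eta_\infty$ stays in $\PP_{q/2}$. Thus $V>0$.

\emph{Step 1: sufficiency.} Assume that the integral is finite. It remains
finite with $\tilde\theta(R)\coloneqq\max\{\theta(R),R^{-3}\}$ in place of
$\theta(R)$. Let $x_R$ minimize $M(\cdot,\sC_R)$ on $\sC_R$, let $R_0$ be
large, and set
\[
R_{n+1}\coloneqq R_n+1/u_n,\qquad
u_n\coloneqq\sqrt{\log\big(e/\tilde\theta(R_n)\big)}
\in\big[1,\sqrt{1+3\log R_n}\,\big].
\]
Then $R_n\to\infty$. For $s\in[R_n,R_{n+1}]$, parts \ref{g4} and \ref{g2}
of Lemma~\ref{lem:gauss} give
\[
\theta(R_n)\leq\theta(s,s+L^3/u_n)\leq C\theta(s)+\tilde\theta(R_n)/e.
\]
Since also $s^{-3}\geq R_n^{-3}/8$, it follows that
$\tilde\theta(s)\geq c\,\tilde\theta(R_n)$. Consequently
\[
\int_{R_n}^{R_{n+1}}\psi(\tilde\theta(s))\,\dd s\geq
\frac{c\,\psi(\tilde\theta(R_n))}{u_n}=c\,\tilde\theta(R_n),
\]
and $\sum_n\tilde\theta(R_n)<\infty$.

Now move from $\eta_\infty$ to $\eta_\infty(\cdot|K_{R_0})$, at a finite
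cost, and apply Lemma~\ref{lem:step}\ref{s1} along the levels $R_n$. We
have $2LR_n^{-1/2}\leq1/u_n$. By Lemma~\ref{lem:gauss}\ref{g2}, the
corresponding numbers $p_n<1$ satisfy $p_n\leq C\tilde\theta(R_n)$. The
costs $-\log(1-p_n)+CR_n^{-3}$ are therefore summable, and $\mu_t(G)\to0$
along the path. Hence $V<\infty$.

\emph{Step 2: necessity.} Assume that $V<v<\infty$. Let
$R_0>\rho(\eta_\infty)$ be large, depending on $v$, and consider the
closed set $J\coloneqq\{R\geq R_0:\theta^-(R)\geq R^{-3}\}$. We claim
that, whenever $E\coloneqq\Ent(\mu'|\Phi(\mu))\leq v$,
\begin{equation}\label{eq:claim}
\int_{J\cap[\rho(\mu),\rho(\mu')]}\psi(\theta^-(R))\,\dd R\leq C_v\,E.
\end{equation}
We may assume that the domain of integration is not empty. Let $R_1$ and
$R_2$ be its smallest and largest points, and choose $x\in\sC_{R_1^+}$
with $M(x,\sC_{R_2^-})=p\coloneqq\theta(R_1^+,R_2^-)$. For
$R\in[R_1,R_2]$ we have $\theta^-(R)\leq M(x,\sC_{R^-})$. The function
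$R\mapsto R^-$ has derivative at least one. By
Lemma~\ref{lem:gauss}\ref{g3}, the integral in \eqref{eq:claim} is
therefore at most
\[
-C\log(1-p)\leq Cp/(1-p).
\]
We now use the entropy estimate of Lemma~\ref{lem:cross} twice. First,
$E\leq v$ gives $1-p+\eps_{R_1}\geq e^{-2v-2}$, so that
$1-p\geq e^{-2v-2}/2$ for large $R_0$. Second,
$p\geq\theta^-(R_1)\geq R_1^{-3}$, whereas
$\eps_{R_1}+h(\eps_{R_1})=o(R_1^{-3})$. For large $R_0$, this gives
\[
E\geq(1-\eps_{R_1})(p-\eps_{R_1})-h(\eps_{R_1})\geq p/2.
\]
This proves \eqref{eq:claim}.

For every $R$, some path from $\eta_\infty$ with cost at most $v$ reaches
a radius larger than $R$. The intervals $[\rho(\mu_{t-1}),\rho(\mu_t)]$
then cover $[R_0,R]$. Summing \eqref{eq:claim} over the steps and letting
$R\to\infty$ gives $\int_J\psi(\theta^-)\leq C_v\,v$. On
$[R_0,\infty)\setminus J$ we have $\psi(\theta^-(R))\leq\psi(R^{-3})$,
which is integrable. We conclude with the second inequality in
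\eqref{eq:thetaminus}.
\end{proof}

\begin{example}
Let $d=1$, $\Sigma=1$, $H(x)=x$, and
$F(x)=x+\kappa\,\mathrm{sign}(x)\sqrt{2\log|x|}$ for large $|x|$, with
$\kappa>0$. Then $\theta(R)\asymp R^{-\kappa^2}/\sqrt{\log R}$. Hence
$\Delta_\star=0$ for every $\kappa$, but $V<\infty$ only for $\kappa>1$.
The two measures of strength are thus distinct.
\end{example}

\section{Particle filters on exponential horizons\label{sec:PF}}

\subsection{The quasi-potential and hitting times}

Let $\KK_\alpha\coloneqq\{\mu\in\PP:W(\mu)\leq\alpha\}$. The next two
propositions are the estimates of Freidlin--Wentzell type that we need.

\begin{proposition}\label{prop:level}
For $0<\alpha<V$, the set $\KK_\alpha$ is compact and is the closure of
$\{W<\alpha\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{p-level}.
\end{proof}

\begin{proposition}\label{prop:hit}
Let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
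\item\label{h1} If $\mathcal F\subset\PP$ is closed and
$\alpha<\min\{V,\inf_{\mathcal F}W\}$, then the probability that
$\eta^N_t\in\mathcal F$ for some $t\leq e^{\alpha N}$ tends to zero.
\item\label{h2} If $\mathcal O\subset\PP$ is open,
$\inf_{\mathcal O}W<\alpha$ and $g>0$, then there is an integer $n$ such
that $\inf_{\mu\in\PP_g}\P_\mu(\eta^N_n\in\mathcal O)\geq e^{-\alpha N}$
for all large $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{p-hit}.
\end{proof}

Applying \ref{h1} to the set $\{\mu:\mu(G)\leq g\}$, we see that for any
$\alpha<V$ there is a $g>0$ with
\begin{equation}\label{eq:confined}
\P\big(\eta^N_t\in\PP_g\text{ for all }t\leq e^{\alpha N}\big)\to1.
\end{equation}

\subsection{Restarting from an arbitrary state}

On horizons longer than $e^{VN}$ the chain leaves $\PP_g$, and
Proposition~\ref{prop:hit}\ref{h2} no longer applies. The next lemma
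shows that, from any state, it is cheap either to return or to
concentrate far away.

\begin{lemma}\label{lem:restart}
Let $\Pi$ be a non-zero projection matrix, let $N$ be large, and let
$N^{1/4}\leq s\leq N^{1/2}$ and $\mu\in\PP$. Under $\P_\mu$, condition on
the parents $x^1,\dots,x^N$ of the first step, and let $y$ minimize $r$
among the points $F(x^i)$. With conditional probability at least
$e^{-Cs^2}$, the following holds.
\begin{enumerate}[label=(\alph*)]
\item\label{ra} If $r(y)\leq2s$, then $\eta^N_t\in\PP_{q/8}$ for some
$1\leq t\leq3\log N$.
\item\label{rb} If $r(y)>2s$, then $\wh\eta^N_1(\{X\})\geq1-N^{-2}$ for a
particle $X$ with $r(X)\geq s/2$ and $\|\Pi X\|\geq s/(9L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{ra} Let $n_t$ be the number of particles in $D$. The particle drawn
around $y$ falls in $D$ with probability at least $e^{-Cs^2}$, and then
$n_1\geq1$. If $n_t\geq1$ and $\eta^N_t(G)<q/8$, then
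$\Phi(\eta^N_t)(D)\geq8n_t/N$. In this case $n_{t+1}$ is binomial with
mean at least $8n_t$, and Chebyshev's inequality gives $n_{t+1}\geq2n_t$
with probability at least $1/2$. Since $n_t\leq N$, at most $\log_2N$
successive doublings can occur. With probability at least $1/(2N)$, the
chain therefore enters $\PP_{q/8}$ within $\log_2N+1$ further steps.

\ref{rb} Define $y'$ by $H(y')=(1-s/r(y))H(y)$, so that $r(y')=r(y)-s$
and $\|y'-y\|\leq Ls$. Let $w$ be a unit vector with $\Pi w=w$. One of the
two points $x=y'\pm sw/(8L)$ satisfies $\|\Pi x\|\geq s/(8L)$. With
probability at least $e^{-Cs^2}$, the particle $X$ drawn around $y$ falls
within distance one of $x$, and all the other noises have norm at most
$s/(4L)$. On this event $\|\Pi X\|\geq s/(9L)$ and
$s/2\leq r(X)\leq r(y)-3s/4$, whereas $r\geq r(y)-s/4$ at the other
particles. Their total weight is thus at most $Ne^{-s^2/2}\leq N^{-2}$.
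\end{proof}

We shall use the following consequence of the Markov property.
\begin{enumerate}[label=\textbf{(R)}]
\item\label{R} Let $\alpha'<\alpha$. If, from every initial state, a set
is visited within $N$ steps with probability at least $e^{-\alpha'N}$,
then it is visited before time $e^{\alpha N}$ with probability tending to
one.
\end{enumerate}

\subsection{The phase transition}

\begin{theorem}\label{thm:PF}
The following limits hold in probability as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\alpha<V$, then, for any continuous function
$\varphi\colon\PP\to\R$,
\[
\max_{t\leq e^{\alpha N}}\varphi(\eta^N_t)\to
\max_{\mu\in\KK_\alpha}\varphi(\mu).
\]
In particular,
\[
\mathcal E^N_{\mathrm K}(\alpha)\to\max_{\mu\in\KK_\alpha}
\|\wh\mu-\wh\eta_\infty\|_{\mathrm K}\in(0,1),\qquad
\mathcal E^N_{\mathrm W}(\alpha)\to\max_{\mu\in\KK_\alpha}
d_{\mathrm W}(\wh\mu,\wh\eta_\infty)\in(0,\infty).
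\]
\item If $\alpha>V$, then $\mathcal E^N_{\mathrm K}(\alpha)\to1$ and
$\mathcal E^N_{\mathrm W}(\alpha)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\varphi_\star\coloneqq\max_{\KK_\alpha}\varphi$ and $\delta>0$.
The closed set $\mathcal F\coloneqq\{\varphi\geq\varphi_\star+\delta\}$
does not meet $\KK_\alpha$. By compactness it does not meet
$\KK_{\alpha'}$ for some $\alpha'>\alpha$, so that
Proposition~\ref{prop:hit}\ref{h1} gives the upper bound.

By Proposition~\ref{prop:level}, the open set
$\mathcal O\coloneqq\{\varphi>\varphi_\star-\delta\}$ satisfies
$\inf_{\mathcal O}W<\alpha''$ for some $\alpha''<\alpha$. Take $g$ as in
\eqref{eq:confined}. By Proposition~\ref{prop:hit}\ref{h2}, the
probability of staying in $\PP_g\setminus\mathcal O$ until time
$e^{\alpha N}$ is at most
$(1-e^{-\alpha''N})^{\lfloor e^{\alpha N}/n\rfloor}$, which tends to
zero. This gives the lower bound.

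The two errors are continuous functions of $\mu$. For the first, this
holds because $\wh\eta_\infty$ has a uniformly continuous distribution
function; for the second, because $x\mapsto\|x\|G(x)$ is bounded. Their
maxima are positive since $\KK_\alpha\neq\{\eta_\infty\}$ and
$\mu\mapsto\wh\mu$ is injective. Every $\mu\in\KK_\alpha$ has a density,
and $\wh\eta_\infty$ has a positive density, so that
$\|\wh\mu-\wh\eta_\infty\|_{\mathrm K}\leq
\|\wh\mu-\wh\eta_\infty\|_\tv<1$.

(ii) Let $V<\alpha'<\alpha$, choose $x_R$ with $r(x_R)=R$, and let $R$ be
large. Let $\mathcal S_R$ be the set of measures $\mu$ such that $\wh\mu$
gives mass more than $1-\eps_R$ to a unit ball whose centre $x$ satisfies
$r(x)\geq R$. This set contains the measures seeded at level $R$. By
Lemma~\ref{lem:entry} and Proposition~\ref{prop:hit}\ref{h2}, it is
reached from $\PP_{q/8}$ in a fixed number of steps with probability at
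least $e^{-\alpha'N}$. For large $N$, it also contains the states of
Lemma~\ref{lem:restart}\ref{rb} with $s=N^{1/4}$ and $\Pi=I_d$.

Hence $\mathcal S_R$ is reached from any state within $N$ steps with
probability at least $e^{-\alpha'N-C\sqrt N}$, and \ref{R} applies. As
$R\to\infty$, the Wasserstein error tends to infinity uniformly on
$\mathcal S_R$. Testing on coordinate half-spaces shows that the
Kolmogorov error tends to one uniformly on this set.
\end{proof}

\section{Linear Gaussian models\label{sec:linear}}

In this section $G(x)=e^{-x^\top Sx/2}$ and $F(x)=Bx+b$. After the change
of variables $x\mapsto S^{1/2}x$, we may assume that $S=I_d$. Then
$r(x)=\|x\|$ and $\|B\|_S=\|B\|$.

\subsection{The norm criterion}

\begin{corollary}\label{cor:linear}
We have $V<\infty$ if and only if $\|B\|>1$. The breakdown point equals
$1$ if $\|B\|<1$ and $0$ if $\|B\|>1$. If $\|B\|=1$, then
\[
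\Delta_\star=\min\Big\{\sT\Big(\frac{w^\top b}{\sqrt{w^\top\Sigma w}}\Big):\
\|w\|=\|B^\top w\|=1\Big\},
\]
which equals $1/2$ when $b=0$.
\end{corollary}
\begin{proof}
Here $\theta(R)=\min_{\|x\|\leq R}\P(\|Bx+b+Z\|\leq R)$. It tends to one
if $\|B\|<1$, and is at most $Ce^{-cR^2}$ if $\|B\|>1$. For $\|B\|=1$ we
use the inequalities
\begin{equation}\label{eq:expand}
0\leq\|y+z\|-\|y\|-\frac{y^\top z}{\|y\|}\leq\frac{\|z\|^2}{2\|y\|}.
\end{equation}
Let $w$ be as in the statement. The point $x=RB^\top w$ satisfies
$Bx=Rw$, so that $\theta(R)\leq\P(w^\top(b+Z)\leq0)$. Conversely, let
$x_R$ be minimizers. Along a subsequence on which $R-\|Bx_R\|\to\infty$,
we have $\theta(R)\to1$. Along a subsequence on which this difference is
bounded, we may assume that $Bx_R/R$ converges to some $w$ as in the
statement. Then \eqref{eq:expand} gives
$\liminf\theta(R)\geq\P(w^\top(b+Z)\leq0)$. Thus $\theta(R)$ converges to
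the stated minimum, which is positive. We conclude with
Theorems~\ref{thm:breakdown} and~\ref{thm:test}.
\end{proof}

\begin{example}
\citet{DG} illustrate their theory with a scalar random walk and the
observations $y_t=t$. In the frame moving with $y_t$, this is the model
with $B=1$ and $b=-1$. If the walk has unit variance, its breakdown point
is $\sT(1)\approx0.159$, whatever the precision of the observations.
\end{example}

\subsection{Beyond the barrier}

\begin{theorem}\label{thm:beyond}
Assume that $\|B\|>1$.
\begin{enumerate}[label=(\roman*)]
\item If $\spr(B)<1$ and $\alpha>V$, then there is a constant $C_\alpha$
such that
\[
\P\big(C_\alpha^{-1}\sqrt N\leq\mathcal E^N_{\mathrm W}(\alpha)\leq
C_\alpha\sqrt N\big)\to1.
\]
\item If $\spr(B)>1$, let $\tau_N$ be the last time at which the unit
ball contains a particle. Then $N^{-1}\log\tau_N\to V$ in probability.
\end{enumerate}
\end{theorem}
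\begin{proof}
\emph{Step 1: reaching the scale $\sqrt N$.} Let $V<\alpha'<\alpha$ and
$\beta\coloneqq(1+\|B\|)/2$. Take $x_R\coloneqq Rv$, where $v$ is a unit
vector with $\|Bv\|=\|B\|$. For the levels $R$ and $\beta R$, the number
$p$ of Lemma~\ref{lem:step} is at most $e^{-cR^2}$ when $R$ is large.
Start from a measure seeded at a large level $R_0$, and apply
Lemma~\ref{lem:step}\ref{s2} along the levels $\beta^nR_0$, until the
first one that exceeds $\delta\sqrt N$. All these steps succeed with
probability at least $\exp(-CNR_0^{-3}-C\delta^2N)$.

Choose $R_0$ large and $\delta$ small. By Lemma~\ref{lem:entry} and
Proposition~\ref{prop:hit}\ref{h2}, from any state in $\PP_{q/8}$ the
chain becomes seeded at a level $R\geq\delta\sqrt N$, within $O(\log N)$
steps, with probability at least $e^{-\alpha'N}$.

\emph{Step 2: proof of (i).} Combine Step~1 with
Lemma~\ref{lem:restart} for $s=\delta\sqrt N$ and $\Pi=I_d$. From any
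state, with probability at least $e^{-(\alpha'+C\delta^2)N}$, the measure
$\wh\eta^N_t$ gives mass at least $1/2$ to $\{r\geq\delta\sqrt N/2\}$ for
some $t\leq N$. For small $\delta$, the lower bound follows from \ref{R}.

For the upper bound, note that with probability tending to one, the
particles at time one and all the noises up to time $e^{\alpha N}$ have
norm at most $C\sqrt N$. Since $\sum_j\|B^j\|<\infty$, following the
ancestral lines shows that all the particles then have norm at most
$C\sqrt N$.

\emph{Step 3: proof of (ii).} Let $\alpha<V$. By \eqref{eq:confined} and
\eqref{eq:dens}, with probability tending to one the unit ball contains a
particle at time $\lfloor e^{\alpha N}\rfloor+1$.

Let $\alpha>V$, and let $\Pi$ be the spectral projection of $B$
associated with the eigenvalues of modulus larger than one. Call a state
\emph{doomed} if it is as in Lemma~\ref{lem:restart}\ref{rb} with
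$s=N^{1/4}$. From the seeded state reached in Step~1, all the parents lie
in $K_R$ with probability at least $1-N\eps_R\to1$, and case \ref{rb} of
that lemma then applies. Hence, from any state, a doomed state is reached
within $N$ steps with probability at least $e^{-\alpha'N-C\sqrt N}$. By
\ref{R}, this happens before time $e^{\alpha N}$ with probability tending
to one.

Choose $\gamma>1$ and a norm $|\cdot|$ on the range of $\Pi$ such that
$|Bz|\geq\gamma|z|$. After the first doomed state, with probability
tending to one, all the parents of the next step are equal to $X$, and
for every $j\geq1$ all the noises of the $j$-th step have norm at most
$N^{1/8}\gamma^{j/2}$. Every particle $X'$ of the $j$-th step then
satisfies
\[
|\Pi X'|\geq\gamma^j\Big(cN^{1/4}-CN^{1/8}\sum_{l\geq1}\gamma^{-l/2}\Big).
\]
For large $N$, none of these particles is in the unit ball.
\end{proof}

\subsection{The barrier near the threshold}

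\begin{theorem}\label{thm:universal}
Let $b=0$ and $B=(1+\epsilon)B_0$, where the largest singular value of
$B_0$ is simple and equal to one. Then $\epsilon V\to C_\star$ as
$\epsilon\downarrow0$, with $C_\star$ as in \eqref{eq:Cstar}.
\end{theorem}
\begin{proof}
Let $v$ and $w\coloneqq B_0v$ be unit vectors, and set
$\sigma^2\coloneqq w^\top\Sigma w$. The constants $L$ and $q$, and those of
Lemma~\ref{lem:step}, can be chosen uniformly in $\epsilon\in(0,1]$. In
particular, $\rho(\eta_\infty)$ is bounded. The function $\lambda$ is
non-increasing, and it is integrable since $\lambda(u)\leq\Lambda(1-u)$.
Fix $U>1$.

\emph{Step 1: upper bound.} For $u\in[0,U]$, let $j(u)$ attain the
minimum that defines $\lambda(u)$. These minimizers lie in a compact
subset of $(0,\infty)$, because $\lambda(u)\leq\lambda(0)$ and
$\Lambda(j-U)/j\to\infty$ as $j\to0$ or $j\to\infty$. For $u>U$, let
$j(u)\coloneqq1$. Take $x_R\coloneqq Rv$, fix $R_0\geq9$ with
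$2LR_0^{-1/2}\leq\sigma$, and set
\[
u_n\coloneqq\epsilon R_n/\sigma,\qquad
R_{n+1}\coloneqq R_n+\sigma j(u_n),
\]
so that $u_{n+1}-u_n=\epsilon j(u_n)$. Move from $\eta_\infty$ to
$\eta_\infty(\cdot|K_{R_0})$, at a bounded cost, and apply
Lemma~\ref{lem:step}\ref{s1} along these levels. Since
$\|Bx_R+Z\|\geq(1+\epsilon)R+w^\top Z$, the $n$-th step costs at most
\[
\Lambda\big(j(u_n)-u_n+2LR_n^{-1/2}/\sigma\big)+CR_n^{-3}.
\]
If $u_n\leq U$, this is at most
$\epsilon^{-1}\lambda(u_n)(u_{n+1}-u_n)+C_UR_n^{-1/2}$. There are
$O(1/\epsilon)$ such steps, and $R_n$ grows at least linearly in $n$, so
that the error terms add up to $O(\epsilon^{-1/2})$. If $u_n>U$, the cost
is at most $\Lambda(2-u_n)+CR_n^{-3}$. Both main terms give Riemann sums
of monotone functions, and we obtain
\[
\limsup_{\epsilon\downarrow0}\epsilon V\leq\int_0^U\lambda(u)\,\dd u
+\int_U^\infty\Lambda(2-u)\,\dd u.
\]

\emph{Step 2: lower bound.} Fix $\delta\in(0,1)$. Let
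$R_0\leq R_1<R_2\leq\sigma U/\epsilon$, and set
$j\coloneqq(R_2-R_1)/\sigma$ and $u\coloneqq\epsilon R_1/\sigma\leq U$. We
claim that, if $R_0$ is large and $\epsilon$ is small, then
\begin{equation}\label{eq:sharp}
\rho(\mu)\leq R_1\text{ and }\rho(\mu')\geq R_2\implies
\Ent(\mu'|\Phi(\mu))\geq(1-\delta)\,j\,\lambda(u).
\end{equation}

Suppose first that $j\geq j_0$, where $j_0$ is large depending on $U$. Let
$A\coloneqq\R^d\setminus\sC_{R_2^-}$. If $\|x\|\leq R_1+\sigma j/4$ and
$\|Z\|\leq\sigma j/4$, then $Bx+Z\notin A$. By \eqref{eq:radius}, it
follows that $\Phi(\mu)(A)\leq Ce^{-cj^2}$, whereas $\mu'(A)\geq1/2$ by
Lemma~\ref{lem:cross}. By \eqref{eq:ent}, the entropy is at least
$cj^2/2-C$, which exceeds $j\lambda(0)$ for large $j_0$.

Suppose now that $j<j_0$. Below, $o(1)$ refers to $R_0\to\infty$ and
$\epsilon\to0$, uniformly in the other variables. Let $\|x\|\leq R_1^+$.
If $\|Bx\|\leq R_1-\sqrt{R_1}$, then $M(x,A)=o(1)$. Otherwise
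$\|B_0x\|\geq(1-o(1))\|x\|$. Since the largest singular value is simple,
$Bx/\|Bx\|$ is then within $o(1)$ of $\pm w$. In addition,
$\|Bx\|\leq R_1+\sigma u+o(1)$. By \eqref{eq:expand}, in both cases
$M(x,A)\leq\sT(j-u)+o(1)$, that is,
\[
1-\theta(R_1^+,R_2^-)\leq\sT(j-u)+o(1).
\]
As $j-u$ stays in the compact set $[-U,j_0]$, Lemma~\ref{lem:cross}
bounds the entropy from below by
$(1-\delta)\Lambda(j-u)\geq(1-\delta)j\lambda(u)$. This proves
\eqref{eq:sharp}.

Take $R_0\geq\rho(\eta_\infty)$, and consider a path from $\eta_\infty$
whose final radius is at least $\sigma U/\epsilon$. Apply
\eqref{eq:sharp} to the intersections $[R_1,R_2]$ of the intervals
$[\rho(\mu_{t-1}),\rho(\mu_t)]$ with $[R_0,\sigma U/\epsilon]$. They cover
the latter interval. Since $\lambda$ is non-increasing,
\[
V\geq\frac{1-\delta}{\sigma}\int_{R_0}^{\sigma U/\epsilon}
\lambda(\epsilon R/\sigma)\,\dd R
=\frac{1-\delta}{\epsilon}\int_{\epsilon R_0/\sigma}^U\lambda(u)\,\dd u.
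\]
We conclude by letting $\epsilon\downarrow0$, and then $\delta\downarrow0$
and $U\to\infty$, in the two bounds.
\end{proof}

\section{Concluding remarks\label{sec:concl}}

Three questions are left open.

First, our models are time-homogeneous. For a general observation
sequence that is compatible with the dynamics in the sense of \citet{DG},
the retention probabilities depend on time. The thresholds should then
depend on the patterns that occur in the sequence.

Second, seeds are cheap because $G$ decays quickly. For the Student
potentials allowed in \citet{DG}, the ratio of the values of $G$ at two
comparable radii stays bounded, so that a very small seed cannot take
over. We expect a different criterion in that case.

Third, Theorem~\ref{thm:PF} does not cover the critical horizon
$\alpha=V$, and Theorem~\ref{thm:beyond} does not show that
$N^{-1/2}\mathcal E^N_{\mathrm W}(\alpha)$ converges. Identifying such a
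limit would require a second variational problem, for the trajectories of
individual particles.

\begin{thebibliography}{99}

\bibitem[Baxter and Jain(1988)]{BJ}
Baxter, J.~R. and Jain, N.~C. (1988). A comparison principle for large
deviations. \emph{Proc. Amer. Math. Soc.}, 103:1235--1240.

\bibitem[Borell(1975)]{Borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30:207--216.

\bibitem[Caffarel et~al.(2024)]{CDM}
Caffarel, M., Del Moral, P. and de Montella, L. (2024). On the
mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

\bibitem[Cerf(2015)]{Cerf}
Cerf, R. (2015). Critical population and error threshold on the sharp
peak landscape for the Wright--Fisher model. \emph{Ann. Appl. Probab.},
25:1936--1992.

\bibitem[Del Moral(2004)]{DM}
Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem[Del Moral and Gerber(2026)]{DG}
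Del Moral, P. and Gerber, M. (2026). A perturbation theory for
Feynman--Kac models and their particle interpretations.
arXiv:2610.21587.

\bibitem[Del Moral et~al.(2026)]{DGJ}
Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to
uniform-in-time estimates for Feynman--Kac particle models.
arXiv:2612.36283.

\bibitem[Del Moral and Guionnet(1998)]{DMG}
Del Moral, P. and Guionnet, A. (1998). Large deviations for interacting
particle systems: applications to non-linear filtering.
\emph{Stochastic Process. Appl.}, 78:69--95.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and
Applications}. Springer, second edition.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER}
Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers.
\emph{J. Analyse Math.}, 23:103--111.

\bibitem[Freidlin and Wentzell(1984)]{FW}
Freidlin, M.~I. and Wentzell, A.~D. (1984). \emph{Random Perturbations of
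Dynamical Systems}. Springer.

\bibitem[Gerber(2025)]{Gerber}
Gerber, M. (2025). Safety of particle filters: some results on the time
evolution of particle filter estimates. arXiv:2503.21334.

\bibitem[Hampel(1971)]{Hampel}
Hampel, F.~R. (1971). A general qualitative definition of robustness.
\emph{Ann. Math. Statist.}, 42:1887--1896.

\bibitem[Morrow and Sawyer(1989)]{MS}
Morrow, G.~J. and Sawyer, S. (1989). Large deviation results for a class
of Markov chains arising from population genetics. \emph{Ann. Probab.},
17:1124--1146.

\end{thebibliography}

\appendix
\section{Proofs\label{app}}

We use three standard facts on relative entropy
\citep[Section~6.2]{DZ}. The first is the variational formula
$\Ent(\mu|\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$, where $f$ is bounded and
continuous; it implies that $\Ent$ is jointly lower semicontinuous. The
second is the entropy inequality $\mu(f)\leq\Ent(\mu|\nu)+\log\nu(e^f)$
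for measurable $f$. The third is the lower bound in Sanov's theorem: the
empirical measure of $N$ independent draws from $\nu$ lies in a given
neighbourhood of $\mu$ with probability at least
$e^{-N\Ent(\mu|\nu)-o(N)}$.

\subsection{Proof of Lemma~\ref{lem:gauss}\label{p-gauss}}

Let $y\coloneqq F(x)$, so that $M(x,\sC_s)=\P(\|H(y+Z)\|\leq s)$.

\ref{g1} Since $H$ is bi-Lipschitz, $H(y+Z)$ has a density bounded by
$Ce^{-c\|z-H(y)\|^2}$. A sphere meets any unit ball in a set of bounded
area. The integral of this bound over a sphere is therefore bounded,
uniformly in $y$ and in the radius. Integrating over the radii in
$[R,R+\delta]$ gives the result.

\ref{g2} Let $\delta\coloneqq a/u$ and
$\chi(z)\coloneqq H^{-1}\big(\frac R{R+\delta}H(z)\big)$. This map sends
$\sC_{R+\delta}$ onto $\sC_R$, moves each point of $\sC_{R+\delta}$ by at
most $L\delta$, and has an $L^2(1+a)$-Lipschitz inverse. Choose $C_1$ such
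that $\P(\|Z\|>C_1u)\leq e^{-u^2}$ for all $u\geq1$. If
$z\in\sC_{R+\delta}$ and $\|z-y\|\leq C_1u$, then
$m(x,z)\leq C_a\,m(x,\chi(z))$, because $u\delta=a$. We integrate over
such $z$ and change variables.

\ref{g3} Define $z$ by $M(x,\sC_R)=1-\sT(z)$. The variable $r(y+Z)$ is an
$L'$-Lipschitz function of a standard Gaussian vector, with
$L'\coloneqq L\|\Sigma\|^{1/2}$. The Gaussian isoperimetric inequality
\citep{Borell} states that the $a$-neighbourhood of a set of standard
Gaussian measure $1-\sT(v)$ has measure at least $1-\sT(v+a)$. Hence
\[
M(x,\sC_s)\leq1-\sT\big(z-(R-s)/L'\big),\qquad s\leq R.
\]
Next, $\psi(1-\sT(v))\leq C\Lambda'(v)$ for all $v\in\R$. Indeed, both
sides are positive and continuous, both are of order $e^{-v^2/2}$ as
$v\to-\infty$, and $\Lambda'(v)\to\infty$ as $v\to\infty$. The integral in
\ref{g3} is therefore at most
$CL'\int_{-\infty}^z\Lambda'(v)\,\dd v=CL'\Lambda(z)$.

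\ref{g4} For $x\in\sC_{R+\delta}$, the point $\chi(x)$ lies in $\sC_R$,
and $r(F(x)+Z)$ and $r(F(\chi(x))+Z)$ differ by at most $L^3\delta$. Thus
$M(\chi(x),\sC_{R'})\leq M(x,\sC_{R'+L^3\delta})$. It remains to minimize
over $x$. \qed

\subsection{Proof of Proposition~\ref{prop:level}\label{p-level}}

We first extend the definition of $W$ to paths with an infinite past.

\begin{lemma}\label{lem:back}
Let $g>0$ and $\alpha<\infty$.
\begin{enumerate}[label=(\roman*)]
\item\label{b1} If a path $(\mu_t)_{t\leq0}$ has cost at most $\alpha$ and
$\mu_t\in\PP_g$ for all $t<0$, then $W(\mu_0)\leq\alpha$.
\item\label{b2} For each $n$, let $(\mu^n_t)_{-n\leq t\leq0}$ be a path
with cost at most $\alpha+o(1)$ and $\mu^n_t\in\PP_g$ for $t<0$. Along a
subsequence, these paths converge coordinatewise to a path as in
\ref{b1}.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{b1} Let $E_t\coloneqq\Ent(\mu_t|\Phi(\mu_{t-1}))$, which tends to
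zero as $t\to-\infty$. We have
$\|\Phi^k(\mu)-\Phi^k(\nu)\|_\tv\leq2\|\mu-\nu\|_\tv/\mu Q^k(1)$. A
telescoping sum, Pinsker's inequality and the second part of
\eqref{eq:forget} thus give $\|\mu_t-\Phi^n(\mu_{t-n})\|_\tv\to0$ for each
$n$. By the first part of \eqref{eq:forget}, $\mu_t\to\eta_\infty$.

Let $p_t$ and $p$ be the densities of $\Phi(\mu_{t-1})$ and
$\eta_\infty$. Then $p_t\to p$ pointwise. By \eqref{eq:dens} and dominated
convergence, $\int p_t^{1+a}p^{-a}\to1$ for some small $a>0$. The entropy
inequality, applied to $f=a\log(p_t/p)$, yields
\[
\Ent(\mu_t|\eta_\infty)=E_t+\mu_t\big(\log(p_t/p)\big)\leq
\Big(1+\frac1a\Big)E_t+\frac1a\log\int p_t^{1+a}p^{-a}\longrightarrow0.
\]
The finite path $(\eta_\infty,\mu_t,\mu_{t+1},\dots,\mu_0)$ therefore
costs at most $\alpha+o(1)$.

\ref{b2} By \eqref{eq:dens}, $\Phi(\mu)(e^{\|\cdot\|})$ is bounded on
$\PP_g$. By the entropy inequality, the measures $\mu^n_t$ with $t>-n$
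have bounded first moments, and are thus tight. A diagonal extraction
gives a limiting path. It has the required properties because $\PP_g$ is
closed, $\Phi$ is continuous and $\Ent$ is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Fix $\alpha'\in(\alpha,V)$ and $g>0$ such that
$\KK_{\alpha'}\subset\PP_g$. Every path from $\eta_\infty$ with cost at
most $\alpha'$ stays in $\PP_g$. Given a sequence $\mu^n$ in
$\KK_\alpha$, choose paths from $\eta_\infty$ to $\mu^n$ with cost at most
$\alpha+1/n$, and extend them into the past by copies of $\eta_\infty$.
By Lemma~\ref{lem:back}, a subsequence of $\mu^n$ converges to a point of
$\KK_\alpha$. Hence $\KK_\alpha$ is compact.

Taking a constant sequence shows that any $\mu\in\KK_\alpha$ is the
endpoint of a path as in Lemma~\ref{lem:back}\ref{b1}. If
$W(\mu)=\alpha$, let $t\leq0$ be the last step of this path with a
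positive cost. Replace $\mu_t$ by $(1-a)\mu_t+a\Phi(\mu_{t-1})$, with
$a\in(0,1)$, and follow the exact flow afterwards. By convexity the cost
decreases strictly, so that the new endpoint lies in $\{W<\alpha\}$. This
endpoint converges to $\mu$ as $a\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hit}\label{p-hit}}

We use the following law of large numbers \citep[Chapter~7]{DM}. Under
$\P_\mu$, the variable $\eta^N_n(f)\prod_{t=1}^{n-1}\eta^N_t(G)$ has mean
$\Phi(\mu)Q^{n-1}(f)$ and, since $G\leq1$, variance at most
$n\|f\|_\infty^2/N$. By \eqref{eq:forget}, it follows that, for fixed $n$
and bounded $f$,
\begin{equation}\label{eq:LLN}
\eta^N_n(f)-\Phi^n(\mu)(f)\to0\quad
\text{in $\P_\mu$-probability, uniformly in $\mu\in\PP_g$.}
\end{equation}

\ref{h1} Choose $\alpha'>\alpha$ and $g>0$ such that $W>\alpha'$ on the
closed set $\mathcal F'\coloneqq\mathcal F\cup\{\mu:\mu(G)\leq g\}$. Let
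$\tau$ be the hitting time of $\mathcal F'$. By Lemma~\ref{lem:back},
there is an $n$ such that every path in the closed set
$\Gamma\coloneqq\PP_g^{\,n}\times\mathcal F'$ costs more than $\alpha'$.
Since $\eta_\infty\notin\mathcal F'$, \eqref{eq:LLN} gives
$\P(\tau\leq n+1)\to0$.

By \eqref{eq:dens} and the exponential Chebyshev inequality, there is an
$a$ such that the compact set
$\mathcal M\coloneqq\{\mu:\mu(\|\cdot\|)\leq a\}$ satisfies
$\P_\mu(\eta^N_1\notin\mathcal M)\leq e^{-\alpha'N}$ for all
$\mu\in\PP_g$. Hence, for $t>n+1$,
\[
\P(\tau=t)\leq(n+1)e^{-\alpha'N}+\P\big((\eta^N_{t-n},\dots,\eta^N_t)
\in\Gamma\cap\mathcal M^{n+1}\big).
\]
For bounded continuous functions $f=(f_1,\dots,f_n)$, let
\[
I_f(\mu_0,\dots,\mu_n)\coloneqq\sum_{k=1}^n
\big(\mu_k(f_k)-\log\Phi(\mu_{k-1})(e^{f_k})\big).
\]
This function is continuous, and
$\exp(NI_f(\eta^N_{t-n},\dots,\eta^N_t))$ has mean one. Each open set
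$\{I_f>\alpha'\}$ therefore has probability at most $e^{-\alpha'N}$. By
the variational formula, these sets cover the compact set
$\Gamma\cap\mathcal M^{n+1}$. A finite subcover gives
$\P(\tau=t)\leq Ce^{-\alpha'N}$, with $C$ independent of $t$ and $N$. It
remains to sum over $t\leq e^{\alpha N}$.

\ref{h2} We begin with one step, using the comparison argument of
\citet{BJ}. Let $E\coloneqq\Ent(\mu'|\Phi(\mu))<\infty$, let
$\mathcal O'$ be a neighbourhood of $\mu'$, and let $a>0$. We claim that,
for all $\nu$ in some neighbourhood of $\mu$ and all large $N$,
\begin{equation}\label{eq:onestep}
\P_\nu(\eta^N_1\in\mathcal O')\geq e^{-N(E+a)}.
\end{equation}
Choose $\delta>0$ such that $\mathcal O'$ contains the Prokhorov ball of
radius $2\delta$ around $\mu'$. Couple the samples from $\Phi(\nu)$ and
$\Phi(\mu)$ so that each pair differs with probability
$\kappa\coloneqq\|\Phi(\nu)-\Phi(\mu)\|_\tv$. More than $\delta N$ pairs
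differ with probability at most $2^N\kappa^{\delta N}$. By Sanov's
theorem, the left-hand side of \eqref{eq:onestep} is thus at least
$e^{-N(E+a/2)}-2^N\kappa^{\delta N}$ for large $N$. Since $\kappa\to0$ as
$\nu\to\mu$, the claim follows.

Now take a path of length $n_1$ from $\eta_\infty$ to a point of
$\mathcal O$, with cost less than some $\alpha''<\alpha$. Applying
\eqref{eq:onestep} backwards along this path gives a neighbourhood
$\mathcal O_0$ of $\eta_\infty$ such that, for large $N$,
$\P_\nu(\eta^N_{n_1}\in\mathcal O)\geq e^{-\alpha''N}$ for all
$\nu\in\mathcal O_0$. By \eqref{eq:forget} and \eqref{eq:LLN}, there is an
$n_0$ such that, for large $N$,
$\P_\mu(\eta^N_{n_0}\in\mathcal O_0)\geq1/2$ for all $\mu\in\PP_g$. The
result holds with $n\coloneqq n_0+n_1$. \qed

\end{document}
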